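\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Super Gradient Descent: A Short Proof by Keeping the Better Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Super Gradient Descent is a method proposed by Achour for the global minimization of a $k$-Lipschitz function on an interval $[a,b]$. Its convergence theorem says that, for a sufficiently small step, all late iterates have values within $\epsilon$ of the global minimum. This article gives a short, self-contained proof with the original step threshold. The proof rests on two facts: the endpoints of the search interval take short steps, and the better endpoint is never the one that moves. It gives an explicit error bound at every iteration. We also show that a stronger claim in the original argument, convergence to the exact minimizer with a fixed step, is false.
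\end{abstract}

\section{Introduction}

Minimizing a function of one variable is a basic task in numerical optimization, both in its own right and as the line search inside a larger method. When the function has many local minima, a global guarantee requires some control over the whole interval. A Lipschitz bound is the classical way to obtain it.

Super Gradient Descent (SuGD), introduced by Achour \cite{achour}, works in this setting. It maintains an interval, which we call the bracket, and repeatedly moves one endpoint inward. Theorem~1 of \cite{achour} announces convergence to the global minimum and makes this precise as follows: for every small $\epsilon>0$ and every sufficiently small step, the error in function value is below $\epsilon$ from some iteration onward.

The contribution of this article is a simpler proof of that statement. The original argument tries to keep the minimizer inside the bracket forever. We allow an endpoint to pass over it. When this happens, the algorithm visits a nearly optimal point, and from then on it always holds an endpoint at least as good.

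\section{State of the Art}

We recall the methods whose ideas enter the proof, and then the original analysis of SuGD. None of their results is assumed later. Throughout, $x^*$ denotes a global minimizer of $f$.

\subsection{Grid Search and Covering Methods}
Grid search evaluates $f$ on a finite set and returns the best point. Its classical guarantee (see \cite{hansen} and \cite[Section 1.1]{nesterov}) is
\[
\min_{x\in G} f(x)\le f(x^*)+\frac{kh}{2},
\]
where:
\begin{itemize}
    \item $G\subset[a,b]$ is a finite set containing $a$ and $b$,
    \item $h$ is the largest gap between consecutive points of $G$.
\end{itemize}
Evtushenko \cite{evtushenko}, Piyavskii \cite{piyavskii} and Shubert \cite{shubert} choose the points adaptively while recording the best value found. Our proof uses this same estimate, applied to the points that SuGD visits.

\textbf{Pros}: A global guarantee for every Lipschitz function.

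\textbf{Cons}: On the order of $k(b-a)/\epsilon$ evaluations in the worst case.

\subsection{Interval Elimination}
Fibonacci and golden section search \cite{kiefer} compare two points, retain the better one, and cut the interval on the side of the worse one. Retaining the better point is the other classical idea that we use.

\textbf{Pros}: The interval shrinks geometrically.

\textbf{Cons}: The global guarantee requires a unimodal function.

\subsection{The Original Analysis of SuGD}
The closest work, and the only earlier argument for the theorem that we know, is \cite{achour}. It bounds each move by $\epsilon/k$ and argues by induction that $x^*$ stays strictly inside the bracket. It then applies monotone convergence to the two endpoints and passes to the limit in their update rules. The step threshold and the bound $\epsilon/k$ used below both come from that paper.

\textbf{Pros}: An explicit step threshold, depending only on $\epsilon$, $k$ and $b-a$.

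\textbf{Cons}: The induction step assumes that the current error exceeds $\epsilon$, but its conclusion is used at all iterations. Section~\ref{sec:exact} shows that $x^*$ can in fact leave the bracket.

\medskip
In summary, a proof has to control the iterates even after the bracket loses $x^*$. The next section does this with the two classical ideas above.

\section{Methodology}

We first write the two update rules of SuGD in a common form, and then prove the convergence theorem.

\subsection{Super Gradient Descent Implementation}
Achour's global gradient is the secant slope
\[
F(x,y)=\frac{f(y)-f(x)}{y-x}.
\]
Write $u_n<v_n$ for the endpoints called $x_n^{(1)},x_n^{(2)}$ in \cite{achour}, and put $d_n=v_n-u_n$ and $F_n=F(v_n,u_n)$. If $f(v_n)<f(u_n)$, the method adds $\alpha d_n(1-F_n)$ to $u_n$. Otherwise it subtracts $\alpha d_n(1+F_n)$ from $v_n$. Since $F_n<0$ in the first case and $F_n\ge0$ in the second, both rules say the same thing: \emph{the endpoint with the larger value moves inward by}
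\[
s_n=\alpha d_n(1+|F_n|).
\]
In a tie, the right endpoint moves.

\begin{algorithm}[H]
\caption{Super Gradient Descent \cite{achour}}
\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $f$ on $[a,b]$, step $\alpha>0$, tolerance $\eta>0$
\State \textbf{Initialize:} $u_0=a$, $v_0=b$, $n=0$
\While{$d_n(1+|F_n|)>\eta$}
    \If{$f(v_n)<f(u_n)$}
        \State $(u_{n+1},v_{n+1})=(u_n+s_n,\ v_n)$
    \Else
        \State $(u_{n+1},v_{n+1})=(u_n,\ v_n-s_n)$
    \EndIf
    \State $n\gets n+1$
\EndWhile
\State \textbf{Return:} $x_n=u_n$
\end{algorithmic}
\end{algorithm}

As in \cite{achour}, the theorem concerns the infinite sequence $x_n=u_n$ generated by the updates. The stopping test is treated in Section~\ref{sec:stop}.

\subsection{Theoretical Convergence Guarantee}

Let $a<b$ and $k>0$. A function is $k$-Lipschitz on $[a,b]$ when $|f(x)-f(y)|\le k|x-y|$ there, or equivalently when $|F|\le k$. We take $\alpha>0$, as the algorithm requires. (The statement in \cite{achour} writes $\alpha\in[0,\alpha_\epsilon]$, but at $\alpha=0$ nothing moves.)

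\begin{theorem}\label{thm}
Let $f$ be $k$-Lipschitz on $[a,b]$, with a global minimizer $x^*$. Suppose that
\[
0<\epsilon<k(b-a),\qquad 0<\alpha\le\alpha_\epsilon:=\frac{\epsilon}{k(1+k)(b-a)}.
\]
Then, for every $n\ge0$,
\begin{equation}\label{eq:main}
0\le f(x_n)-f(x^*)\le\frac{\epsilon}{2}+kd_n\le\frac{\epsilon}{2}+k(b-a)e^{-\alpha n}.
\end{equation}
In particular, $|f(x_n)-f(x^*)|<\epsilon$ for all $n>n_0:=\frac1\alpha\ln\frac{2k(b-a)}{\epsilon}$.
\end{theorem}

\begin{proof}
\textbf{Part 1: The bracket shrinks by short steps.}
The hypotheses give $\alpha(1+k)<1$. Whenever $a\le u_n<v_n\le b$, we have $|F_n|\le k$, and so
\begin{equation}\label{eq:step}
\alpha d_n\le s_n\le\alpha(1+k)d_n<d_n.
\end{equation}
Since $d_{n+1}=d_n-s_n$, induction shows that the brackets are nested, with $0<d_n\le(b-a)(1-\alpha)^n\le(b-a)e^{-\alpha n}$. Every move has length $s_n\le\alpha(1+k)(b-a)\le\epsilon/k$.

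\medskip
\textbf{Part 2: Every bracket contains a point $p$ with $f(p)\le f(x^*)+\epsilon/2$.}
If $x^*\in[u_n,v_n]$, take $p=x^*$. Otherwise, some earlier move carried an endpoint past $x^*$. Just before or just after that move, this endpoint was within $\epsilon/(2k)$ of $x^*$, so its value was at most $f(x^*)+\epsilon/2$. The smaller of the two endpoint values never increases, because each update leaves an endpoint with that value in place. Hence we can take $p$ to be the better of $u_n$ and $v_n$.

\medskip
Both $x_n$ and $p$ lie in $[u_n,v_n]$, so $f(x_n)\le f(p)+kd_n$. This proves \eqref{eq:main}.
\end{proof}

\section{Results and Discussion}

The proof above treats the two update rules together, takes no limits, and does not need the minimizer to be unique or interior. This section is not part of that proof. It explains what the bound \eqref{eq:main} gives for the stopped algorithm, and in what sense the iterates approach $x^*$.

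\subsection{The Stopping Test}\label{sec:stop}
Under the hypotheses of Theorem~\ref{thm}, the quantity tested in Algorithm~\ref{alg} lies between $d_n$ and $(1+k)d_n$. Since $d_n\to0$, the loop ends at some index $N$, and then $d_N\le\eta$. By \eqref{eq:main},
\[
f(x_N)-f(x^*)\le\frac{\epsilon}{2}+k\eta .
\]
The returned point therefore has error below $\epsilon$ whenever $\eta<\epsilon/(2k)$.

\subsection{Approximate vs Exact Convergence}\label{sec:exact}
For $0<\alpha<1/(1+k)$, Theorem~\ref{thm} applies with $\epsilon=\alpha k(1+k)(b-a)$. The brackets shrink to a point $\ell_\alpha=\lim_n x_n$, and
\[
f(\ell_\alpha)-f(x^*)\le\tfrac12\,\alpha k(1+k)(b-a).
\]
Every accumulation point of $\ell_\alpha$ as $\alpha\to0$ is thus a global minimizer. If $x^*$ is unique, as assumed in \cite{achour}, compactness gives
\[
\lim_{\alpha\to0}\ \lim_{n\to\infty}x_n=x^*.
\]

The proof in \cite{achour} ends with the stronger claim that $\ell_\alpha=x^*$ for every sufficiently small fixed $\alpha$, and the informal first part of its theorem can also be read that way. This claim is false, even for a convex function.

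\begin{proposition}
Let $f(x)=x^2$ on $[-1,0]$ and $f(x)=x$ on $[0,1]$, so that $f$ is $2$-Lipschitz on $[-1,1]$ with unique minimizer $0$. For every transcendental $\alpha\in(0,1/3)$, we have $\ell_\alpha\ne0$, and hence $\lim_n f(x_n)>f(0)$.
\end{proposition}

\begin{proof}
Each move $s_n=\alpha\bigl(d_n+|f(v_n)-f(u_n)|\bigr)$ equals $\alpha$ times some integer polynomial in $u_n$ and $v_n$. By induction, $u_n$ and $v_n$ are the values at $\alpha$ of integer polynomials with constant terms $-1$ and $1$, respectively. As $\alpha$ is transcendental, neither endpoint is ever $0$.

Suppose that $\ell_\alpha=0$. Then $u_n<0<v_n$ for all $n$, and both endpoints tend to $0$, so both move infinitely often. There are therefore arbitrarily large $n$ such that update $n$ moves the left endpoint and update $n+1$ moves the right one. For such $n$, the first of these moves gives
\[
v_{n+1}=v_n=f(v_n)<f(u_n)=u_n^2<d_n^2.
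\]
The second move does not reach $0$, so \eqref{eq:step} with $k=2$ gives
\[
v_{n+1}>s_{n+1}\ge\alpha d_{n+1}\ge\alpha(1-3\alpha)d_n.
\]
Thus $d_n>\alpha(1-3\alpha)>0$ for arbitrarily large $n$, contradicting $d_n\to0$.
\end{proof}

Exact convergence fails here for all but countably many steps in $(0,1/3)$. The dependence of the threshold $\alpha_\epsilon$ on $\epsilon$ is therefore necessary, even for a single function.

\section{Conclusion}
We proved the convergence theorem for Super Gradient Descent in its precise $\epsilon$ form, with the original step threshold and an explicit $n_0$. An endpoint cannot pass the minimizer without attaining a nearly optimal value, and the best value attained is never lost. The same error bound covers the stopping test and gives convergence to a unique minimizer as the step tends to zero. With a fixed step, exact convergence can fail.

\begin{thebibliography}{9}

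\bibitem{achour}
S.~Achour, \emph{Super Gradient Descent: Global Optimization requires Global Gradient}, arXiv:2410.19706, 2024.

\bibitem{evtushenko}
Yu.~G.~Evtushenko, Numerical methods for finding global extrema (case of a non-uniform mesh), \emph{USSR Computational Mathematics and Mathematical Physics} 11(6) (1971), 38--54.

\bibitem{hansen}
P.~Hansen, B.~Jaumard and S.-H.~Lu, Global optimization of univariate Lipschitz functions: I.~Survey and properties, \emph{Mathematical Programming} 55 (1992), 251--272.

\bibitem{kiefer}
J.~Kiefer, Sequential minimax search for a maximum, \emph{Proceedings of the American Mathematical Society} 4 (1953), 502--506.

\bibitem{nesterov}
Yu.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{piyavskii}
S.~A.~Piyavskii, An algorithm for finding the absolute extremum of a function, \emph{USSR Computational Mathematics and Mathematical Physics} 12(4) (1972), 57--67.

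\bibitem{shubert}
B.~O.~Shubert, A sequential method seeking the global maximum of a function, \emph{SIAM Journal on Numerical Analysis} 9 (1972), 379--388.

\end{thebibliography}

\end{document}
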